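# A short convergence proof for preconditioned MINRES on nonsymmetric Toeplitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pestana and Wathen solve a real nonsingular Toeplitz system by reversing its rows and applying MINRES, preconditioned by the absolute value of a nonsingular circulant $C$. Their main result consists of a splitting of the preconditioned matrix and a residual bound in terms of its outlying eigenvalues. We prove both parts in a few lines from the spectral theorem for real symmetric matrices, with no Fourier diagonalization and no GMRES theory. The constant is explicit. It depends only on the cluster radius and the outliers in the norm that MINRES minimizes, and acquires an unavoidable factor $\kappa_2(C)^{1/2}$ in the norm used by Pestana and Wathen.

A separate determinant argument leads directly from the splitting to convergence, a step that was left informal. It gives iteration counts independent of the dimension when the rank term has bounded rank, the norm term is at most a fixed $\epsilon<\sqrt2-1$, and $\|A^{-1}C\|_2$ is bounded, where $A$ is the Toeplitz matrix. The last condition cannot be dropped. All results assume exact arithmetic.

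**Key words.** Toeplitz matrix, circulant preconditioner, MINRES, matrix sign function

**AMS subject classifications.** 65F08, 65F10, 15B05

## 1. Introduction

Consider the linear system

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is a nonsingular Toeplitz matrix. For many such matrices a nonsingular real circulant $C$ is known for which

$$C^{-1}A=I+R+E,\qquad \operatorname{rank}(R)=K,\qquad \|E\|\le\epsilon, \tag{1.2}$$

with $K$ and $\epsilon$ small. If $A$ is nonsymmetric, it is not obvious how to turn (1.2) into a good convergence bound. For GMRES this question is studied in [2, 4].

Pestana and Wathen [8] reverse the order of the equations, which makes the matrix symmetric, and apply MINRES with the preconditioner $|C|=(C^TC)^{1/2}$. Their main result is the pair of Propositions 2 and 3 of [8] (we use the preprint numbering). The first says that the preconditioned matrix inherits (1.2), with a symmetric orthogonal matrix in place of $I$. The second says that if all but $d$ of its eigenvalues lie within $\epsilon$ of $\pm1$, then the relative preconditioned residual at step $d+2k$ is at most a constant times $(2\epsilon+\epsilon^2)^k$.

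In [8] the splitting is obtained by diagonalizing $C$ with the Fourier matrix, forming a second circulant from the phases of its eigenvalues, and commuting factors past the row reversal. The residual bound is quoted from a theorem of Campbell et al. [3] on GMRES for general nonnormal operators. Section 3 needs none of this. The key point is that $|C|$ is also the absolute value of the *reversed* circulant, which is symmetric. The splitting is then immediate, and the residual bound requires only the evaluation of one polynomial at real numbers.

Pestana and Wathen go on to infer informally that the iteration count is independent of $n$ whenever $K$ and $\epsilon$ are. As stated this is false. Section 4 proves it for $\epsilon<\sqrt2-1$ and bounded $\|A^{-1}C\|_2$, and Section 5 gives the counterexamples that explain our corrections. Section 3 does not depend on either. We do not revisit the auxiliary results of [8] on column reversal, the normal equations or block matrices.

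The individual tools are known. That a symmetric matrix preconditioned by its own absolute value has eigenvalues $\pm1$ is the starting point of Vecharynski and Knyazev [10]. The link between the spectra of $|C|$ and the reversed circulant appears, in Fourier terms, in [6]. Placing polynomial roots at outliers is classical [1], is also the idea behind [3], and has long been used for indefinite Toeplitz systems [5]; see [12] for related MINRES bounds. Lemma 3 is a case of Moret's inequality [7] in the form given by Blechta [2, Lemma 4.3]. The estimate (4.3) is an instance of Weyl's product inequality [11], which is applied to clustering in [9]. Our contribution is to combine these ideas into a short and complete argument.

## 2. Preliminaries

Let $Y$ be the exchange matrix, with ones on the antidiagonal and zeros elsewhere. It is symmetric and orthogonal. The matrices $YA$ and $YC$ are Hankel, and hence symmetric. Write

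$$P=|C|,\qquad M=P^{-1}YA,\qquad S=P^{1/2}MP^{-1/2}=P^{-1/2}YAP^{-1/2}.$$

Since $S$ is symmetric and nonsingular, $M$ is diagonalizable over $\mathbb R$ with nonzero eigenvalues.

Apply MINRES to $YAx=Yb$ with preconditioner $P$. Let $r_k=b-Ax_k$, with $r_0\neq0$, and put $s_k=P^{-1/2}Yr_k$. By the definition of the method,

$$\rho_k:=\|s_k\|_2=\min_{\deg p\le k,\ p(0)=1}\|p(S)s_0\|_2 . \tag{2.1}$$

The bound in [8] is stated for $\|P^{-1}r_k\|_2$ instead, so we record the conversion. Circulants commute, and so $YP^2Y=CC^T=P^2$. Thus $Y$ commutes with every power of $P$, and $\rho_k=\|P^{-1/2}r_k\|_2$. With $\kappa=\kappa_2(C)=\kappa_2(P)$, this gives

$$\frac{\||C|^{-1}r_k\|_2}{\||C|^{-1}r_0\|_2}\le\sqrt\kappa\,\frac{\rho_k}{\rho_0}. \tag{2.2}$$

Throughout, $\epsilon\ge0$ and $\delta=2\epsilon+\epsilon^2$.

## 3. The splitting and the residual bound

The next two propositions are Propositions 2 and 3 of [8], the second with an explicit constant.

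**Proposition 1.** *Let (1.2) hold in a unitarily invariant norm. Then*

$$|C|^{-1}YA=Q+\widehat R+\widehat E,$$

*where $Q$ is symmetric and orthogonal, so that its eigenvalues are $\pm1$, and where $\operatorname{rank}(\widehat R)=K$ and $\|\widehat E\|=\|E\|$.*

*Proof.* The matrix $H=YC$ is symmetric and nonsingular, and $H^2=H^TH=C^TC$. Hence $P=|H|$, and $Q=P^{-1}H=\operatorname{sign}(H)$ is symmetric and orthogonal. Now

$$M=P^{-1}YC\,C^{-1}A=Q\,C^{-1}A=Q+QR+QE, \tag{3.1}$$

and multiplication by $Q$ preserves rank and norm. $\square$

**Proposition 2.** *Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $|C|^{-1}YA$ at distance greater than $\epsilon$ from both $1$ and $-1$, and set $\Gamma=\prod_{j=1}^d\bigl(1+(1+\epsilon)/|\lambda_j|\bigr)$. Then, for all $k\ge0$,*

$$\frac{\rho_{d+2k}}{\rho_0}\le\Gamma\,(2\epsilon+\epsilon^2)^k,\qquad
\frac{\||C|^{-1}r_{d+2k}\|_2}{\||C|^{-1}r_0\|_2}\le\sqrt\kappa\,\Gamma\,(2\epsilon+\epsilon^2)^k. \tag{3.2}$$

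*Proof.* In (2.1) take $p(z)=(1-z^2)^k\prod_{j=1}^d(1-z/\lambda_j)$, which vanishes at the outliers. Every other eigenvalue $\lambda$ satisfies $|\lambda|\le1+\epsilon$ and $|1-\lambda|\,|1+\lambda|\le\epsilon(2+\epsilon)$, so $|p(\lambda)|\le\Gamma\delta^k$. As $S$ is symmetric, $\|p(S)\|_2\le\Gamma\delta^k$. This proves the first bound, and (2.2) gives the second. $\square$

This completes the proof of the main result of [8].

*Remark 1.* The constant in [8] is described as depending on $\epsilon$ and the outliers, as $\Gamma$ does. Example 1 shows that in the norm $\||C|^{-1}r\|_2$ the additional factor $\sqrt\kappa$ is necessary.

*Remark 2.* Apart from the conversion (2.2), we have used only that $Y$ is orthogonal and that $YA$ and $YC$ are symmetric and nonsingular. Thus $C$ may be any nonsingular real Toeplitz matrix in Proposition 1 and in the first bound of (3.2).

## 4. Convergence from the splitting alone

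It is tempting to conclude from Proposition 1 and Weyl's perturbation theorem that $d\le2K$. However, $\widehat R$ and $\widehat E$ need not be symmetric, and Example 1 shows that this count can fail. We therefore bound products of eigenvalues, which removes the need to count outliers.

**Lemma 3** (cf. [2, 7]). *Let $c\in\mathbb R$, and let $\theta_1,\dots,\theta_n$ be the eigenvalues of $I-cS^{-2}$ in order of nonincreasing modulus. Then $\rho_{2m}\le|\theta_1\cdots\theta_m|\,\rho_0$ for $1\le m\le n$.*

*Proof.* Put $G=I-cS^{-2}$ and $v_j=S^{2j}s_0$. If $v_1,\dots,v_m$ are linearly dependent, multiplying a dependence relation by a negative power of $S^2$ places $v_0$ in their span, and $\rho_{2m}=0$.

Otherwise, let $\operatorname{vol}$ denote the volume of the parallelepiped spanned by a list of vectors. By (2.1), $\rho_{2m}$ is at most the distance from $v_0$ to the span of $v_1,\dots,v_m$. The column operations $v_j\mapsto v_j-cv_{j-1}=Gv_j$ preserve volume, so

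$$\rho_{2m}\operatorname{vol}(v_1,\dots,v_m)\le\operatorname{vol}(v_0,\dots,v_m)=\operatorname{vol}(v_0,Gv_1,\dots,Gv_m)\le\rho_0\operatorname{vol}(Gv_1,\dots,Gv_m).$$

In an orthonormal eigenbasis of $G$, the squared volume of $m$ vectors is the sum of the squares of their $m\times m$ minors. Applying $G$ multiplies each minor by a product of $m$ of the $\theta_j$ with distinct indices. The last volume is therefore at most $|\theta_1\cdots\theta_m|\operatorname{vol}(v_1,\dots,v_m)$. $\square$

We now use the spectral norm in (1.2). This covers every normalized unitarily invariant norm, since each dominates the spectral norm.

**Proposition 4.** *Let (1.2) hold with $\|E\|_2\le\epsilon$, and set $\gamma=1+\|A^{-1}C\|_2^2$. Then, for all $k\ge0$,*

$$\rho_{4K+2k}\le\gamma^{2K}(2\epsilon+\epsilon^2)^k\rho_0. \tag{4.1}$$

*Proof.* Let $m=2K+k$. The residual norms are nonincreasing and $\rho_n=0$, so we may assume that $\delta<1$ and $1\le m\le n$.

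Put $B=Q+\widehat E$. Since $Q^2=I$, we have $\|B^2-I\|_2\le\delta$. The subspace $V=\ker\widehat R\cap\ker(\widehat RB)$ has codimension at most $2K$, and $M^2x=B^2x$ for $x\in V$. Hence

$$\|M^2x-x\|_2\le\delta\|x\|_2,\qquad x\in V. \tag{4.2}$$

Let $c=1-\delta^2$ and $T=I-cM^{-2}$. By (3.1), $M^{-1}=A^{-1}CQ$, so $\|T\|_2\le\gamma$. For $y=M^2x$ with $x\in V$ we have $Ty=y-cx$, and expanding the squares gives

$$\delta^2\|y\|_2^2-\|y-cx\|_2^2=c\,\bigl(\delta^2\|x\|_2^2-\|y-x\|_2^2\bigr)\ge0 .$$

Thus $\|Ty\|_2\le\delta\|y\|_2$ on $M^2V$, which also has codimension at most $2K$.

The matrix $T$ is similar to $I-cS^{-2}$. Let $W$ be the span of $m$ independent eigenvectors of $T$ belonging to $\theta_1,\dots,\theta_m$. Since $\dim(W\cap M^2V)\ge k$, there is an orthonormal basis $w_1,\dots,w_m$ of $W$ with $k$ members in $M^2V$. Hadamard's inequality yields

$$|\theta_1\cdots\theta_m|=|\det(T|_W)|\le\prod_{i=1}^m\|Tw_i\|_2\le\gamma^{2K}\delta^{m-2K}. \tag{4.3}$$

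Lemma 3 completes the proof. $\square$

If $0<\epsilon<\sqrt2-1$, then $0<\delta<1$, and MINRES reduces $\rho_0$ by a factor $\eta\in(0,1)$ within

$$4K+2\left\lceil\frac{2K\log\gamma+\log(1/\eta)}{\log(1/\delta)}\right\rceil$$

iterations. This count involves neither $n$ nor $\kappa$. For the norm of [8], replace $\eta$ by $\eta/\sqrt\kappa$.

*Remark 3.* Clustering follows from the same estimate. Let $0<\delta<1/2$, and suppose that exactly $m$ of the $\theta_j$ have modulus at least $2\delta$. Either $m\le 2K$, or (4.3) gives $(2\delta)^m\le\gamma^{2K}\delta^{m-2K}$. In both cases $m\le2K\log_2(\gamma/\delta)$, and every remaining eigenvalue $\lambda$ of $M$ satisfies

$$\frac{1-\delta^2}{1+2\delta}<\lambda^2<\frac{1-\delta^2}{1-2\delta}.$$

Now consider a sequence of systems with $\gamma$ bounded, such that for every $\epsilon>0$, (1.2) holds for large $n$ with $K$ bounded independently of $n$. The spectra then cluster at $\pm1$. Since (4.1) is available for every $\epsilon$, convergence is also two-step superlinear.

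*Remark 4.* If $E=0$, then (4.2) and the diagonalizability of $M$ give $d\le2K$. By Proposition 2, MINRES terminates within $2K+2$ steps. The three banded examples of [8] with the Strang preconditioner have $K=1,4,2$, and the reported iteration counts $4,10,6$ equal this bound.

## 5. Examples

**Example 1.** Let $n=3$, and use the orthonormal basis

$$u=(1,1,1)^T/\sqrt3,\qquad v=(1,-2,1)^T/\sqrt6,\qquad w=(1,0,-1)^T/\sqrt2,$$

in which $Y=\operatorname{diag}(1,1,-1)$. For $\alpha>0$ and $t>1$, define

$$C=I-(1-t^{-2})uu^T,\qquad D=e_3e_1^T-\tfrac13I,\qquad A=C+(\alpha/t)D.$$

Then $A$ is Toeplitz, $C=P$ is circulant and $\kappa=t^2$. Since $C^{-1}=I+(t^2-1)uu^T$, the splitting (1.2) holds with $K=1$ and $E=(\alpha/t)D$.

In the chosen basis $P^{-1/2}=\operatorname{diag}(t,1,1)$, and $u^TYDu=0$. Therefore, as $t\to\infty$,

$$S\to S_\infty=\begin{bmatrix}1&g&h\\ g&1&0\\ h&0&-1\end{bmatrix},\qquad g=\frac{\alpha}{\sqrt{18}},\quad h=\frac{\alpha}{\sqrt6}.$$

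We have $\det S_\infty=g^2-h^2-1<0$, so $A$ is nonsingular for large $t$. Moreover, $\det(S_\infty-I)=2g^2$ and $\det(S_\infty+I)=-2h^2$. All three eigenvalues thus stay away from $\pm1$, although $K=1$ and $\|E\|_2\to0$. So the count $d\le2K$ fails.

Next fix $\epsilon>0$, and choose $\alpha$ so that $g^2+h^2<\epsilon^2$. For large $t$ we have $\|S-Y\|_2<\epsilon$, so there are no outliers at radius $\epsilon$. Take $r_0=v$, which gives $s_0=v$ and $\|P^{-1}r_0\|_2=1$.

The vectors $S_\infty v=(g,1,0)^T$ and $S_\infty^2v=(2g,1+g^2,gh)^T$ span a plane with normal $\nu=(h,-gh,g^2-1)^T$. Hence $s_2$ tends to the projection of $v$ onto $\nu$, and $u^Ts_2\to-gh^2/\|\nu\|_2^2\ne0$. Consequently

$$\|P^{-1}r_2\|_2=\|P^{-1/2}s_2\|_2\ge t\,|u^Ts_2|$$

grows at least like $\sqrt\kappa$. The factor $\sqrt\kappa$ in (3.2) is therefore of the right order.

**Example 2.** Let $n=2m$ and $\epsilon>0$. Let $Z$ be the cyclic shift and $u=(1,\dots,1)^T/\sqrt n$. For $0<\tau<1$, take

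$$C=I,\qquad E=\tfrac\epsilon4(2I-Z-Z^T),\qquad A=I+E-(1-\tau)uu^T.$$

Then $A$ is a nonsingular circulant, (1.2) holds with $K=1$ and $\|E\|_2=\epsilon$, and $S=YA$ satisfies $Su=\tau u$.

Because $Y$ commutes with $E$, there are orthonormal vectors $w_1,\dots,w_m$, orthogonal to $u$ and independent of $\tau$, with

$$Sw_j=\pm\bigl(1+\epsilon\sin^2(\pi j/n)\bigr)w_j.$$

These $m$ eigenvalues are distinct and nonzero. Choose $s_0=u+m^{-1/2}\sum_jw_j$. At $\tau=0$ the vectors $Ss_0,\dots,S^ms_0$ form a basis of $\operatorname{span}(w_1,\dots,w_m)$, which is at distance $1$ from $s_0$. By continuity, $\rho_m/\rho_0\to1/\sqrt2$ as $\tau\to0$.

For small enough $\tau$, then, $n/2$ iterations do not even halve the residual. No iteration bound can depend on $K$, $\epsilon$ and the tolerance alone. Here $\|A^{-1}C\|_2=1/\tau$, which is the quantity that Proposition 4 controls.

## 6. Conclusions

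The splitting of Pestana and Wathen is a consequence of the identity $|C|=|YC|$, and their residual bound follows from one polynomial applied to a symmetric matrix. A determinant estimate connects the splitting to convergence at the same rate $2\epsilon+\epsilon^2$ per two steps. For $\epsilon<\sqrt2-1$, it bounds the iteration count in the MINRES norm in terms of $K$, $\epsilon$, the tolerance and $\|A^{-1}C\|_2$.
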